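\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\K}{\mathbb K}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cZ}{\mathcal Z}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\ad}{ad}

\title{Approximate and null controllability coincide for degenerate/singular parabolic systems with commensurable diffusion lengths and rational couplings bounded at infinity}
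\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $n$ degenerate/singular parabolic equations on an interval, coupled through a matrix Hardy potential and a less singular space-dependent matrix. Any number of controls may act at the nondegenerate endpoint or in the interior. We assume that the equations share one degeneracy exponent, that the square roots of their diffusion constants are commensurable, and that a matrix Hardy condition holds. The coupling is a rational function of real powers of $x$, subject to a growth condition at infinity for which boundedness is enough. We prove that approximate controllability is then equivalent to null controllability at every time $T$, with cost at most $Ce^{C/T}$. This fails for complex powers of $x$ and for rational functions of $\cos 2\pi x$. The proof shows that the scattering coefficients of the system generate a quasi-analytic field, by an argument that comes from Dulac's problem on limit cycles.
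\end{abstract}

\section{Introduction}

We consider the control system
\begin{equation}\label{sys}
\left\{
\begin{array}{ll}
y_t-D(x^\alpha y_x)_x-\dfrac{1}{x^{2-\alpha}}My=A(x)y+1_\omega B_0v_0, & (t,x)\in(0,T)\times(0,1),\\[1mm]
y(t,1)=Bv(t), & t\in(0,T),\\
y(0,x)=y_0(x), & x\in(0,1).
\end{array}\right.
\end{equation}
Here $0\le\alpha<2$, the state $y$ has $n$ components, $D=\mathrm{diag}(d_1,\dots,d_n)$ with $d_i>0$, and $M$ and $A(x)$ are real $n\times n$ matrices. The set $\omega\subset(0,1)$ is open and nonempty, and the controls $v$ and $v_0$ are square integrable. The matrices $B$ and $B_0$ are arbitrary real matrices with $n$ rows, and either may be zero. At $x=0$ we impose the finite energy condition described in Section \ref{sec-prel}.

Allal, Hajjaj, Salhi and Sbai \cite{AHSS} treated two equations with one boundary control, for $\alpha<1$, $D=I$, $M=\mu I$ and constant $A$. They found that the same conditions decide approximate and null controllability, at every time. For $\alpha=\mu=0$ this goes back to \cite{FBT,ABGT11}, with the cost $Ce^{C/T}$ in \cite{BBGO}. Other degenerate systems with constant coupling have since been treated in \cite{AHS,HMT}.

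Outside this setting the two properties separate. An approximately controllable system may be null controllable only after a minimal time, which can be infinite. This is known to happen in two situations:
\begin{enumerate}
\item when $\sqrt{d_1/d_2}$ is irrational, even if $A$ is constant \cite{LT,ABGT14,Samb};
\item when $A$ depends on $x$, even if $D=I$ \cite{ABGT16,Duprez}.
\end{enumerate}
The minimal time has been expressed through spectral data in many cases; see \cite{ABGM,BBM} and, for cascades of any length, \cite{LPT}. These formulas measure how close the high eigenfunctions come to being invisible to the control. They leave open the question of which coefficients give minimal time zero. For distributed controls, null controllability at every time is known under structural conditions, such as a cascade form with signed couplings or the presence of $n-1$ controls \cite{GT,DL,HMS}.

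We show that approximate controllability implies null controllability at every time under the following assumptions. Put $\mu(\alpha)=(1-\alpha)^2/4$.
\begin{itemize}
\item[(H1)] All the numbers $\sqrt{d_i/d_j}$ are rational.
\item[(H2)] The matrix $S=\mu(\alpha)D-M$ satisfies $|\langle S\xi,\xi\rangle|\le C\,\Re\langle S\xi,\xi\rangle$ for some $C>0$ and all $\xi\in\C^n$.
\item[(H3)] Each entry of $A$ is a quotient of two finite sums $\sum c_lx^{\beta_l}$, with real $c_l$ and $\beta_l$, whose denominator does not vanish on $(0,1]$. Moreover $x^{2-\alpha}A(x)\to0$ as $x\to0$.
\item[(H4)] There are real numbers $\sigma_1,\dots,\sigma_n$ such that the $(i,j)$ entry of $x^{\alpha-2}M+A(x)$ is $O(x^{\sigma_i-\sigma_j})$ as $x\to+\infty$.
\end{itemize}
Condition (H2) is the matrix form of $\mu\le\mu(\alpha)$. It holds if $S$ is symmetric and nonnegative, or if its symmetric part is positive definite. Condition (H4) holds if $A$ is bounded at infinity. Thus (H3) and (H4) cover:
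\begin{itemize}
\item all sums $A=\sum A_lx^{-\beta_l}$ with $0\le\beta_l<2-\alpha$ and arbitrary matrices $A_l$;
\item all rational matrices with no pole in $[0,1]\cup\{\infty\}$, a class which is dense in $C^\infty([0,1])$;
\item when $M$ is diagonal, all strictly triangular polynomial matrices.
\end{itemize}

The state space is the dual $\cH^{-1}$ of the energy space. We write $^*$ for transposition and
\[
L^*\varphi=-D(x^\alpha\varphi_x)_x-x^{\alpha-2}M^*\varphi-A^*\varphi,\qquad \varphi(1)=0 .
\]

\begin{definition}
\begin{enumerate}
\item System \eqref{sys} is \emph{approximately controllable} at time $T$ if, for each $y_0\in\cH^{-1}$, the attainable states $y(T)$ are dense in $\cH^{-1}$. It is \emph{null controllable} at time $T$ if, for each $y_0$, they include $0$.
\item An eigenvalue of $L^*$ is \emph{invisible} if one of its eigenfunctions satisfies $B^*D\varphi_x(1)=0$ and $B_0^*\varphi=0$ on $\omega$. The set of invisible eigenvalues is denoted by $\cZ$.
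\end{enumerate}
\end{definition}

The condition $\cZ=\emptyset$ is the Fattorini--Hautus test \cite{Fat}. Under (H1)--(H4), for every $n$, $B$ and $B_0$, we prove two results.
\begin{enumerate}
\item Either $\cZ$ contains a sequence $\lambda_j\sim cj^2$, or $\cZ$ is finite and the test holds at high frequency with a quantitative lower bound (Theorem \ref{thm-alt}).
\item \emph{Approximate controllability at one time, null controllability at one time, and null controllability at every time with cost at most $Ce^{C/T}$ are all equivalent to $\cZ=\emptyset$} (Theorem \ref{thm-main}).
\end{enumerate}
As far as we know, this is new even for $\alpha=0$, $M=0$ and $D=I$. By \cite{LT}, (H1) cannot be dropped. We also show that (H3) cannot be widened to complex exponents or to rational functions of $\cos2\pi x$. We do not know whether (H4) can be removed, so general polynomial matrices are not covered.

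The proof does not compute the eigenfunctions. For $\lambda=k^2$, the Fattorini--Hautus test concerns the common zeros of finitely many Laurent polynomials in $e^{ik}$, whose coefficients are built from scattering coefficients. We show that every polynomial expression in these coefficients is either identically zero or equivalent to $ck^a(\log k)^b$ with $c\ne0$. The Euclidean algorithm then gives exact common zeros or a lower bound. The singular endpoint produces expansions in real powers and logarithms, as a hyperbolic saddle does in Dulac's problem. To show that a function with zero expansion vanishes, we adapt Ilyashenko's Phragm\'en--Lindel\"of argument \cite{Il}. Treating $e^{ik}$ as an indeterminate is familiar for commensurable delays and for networks with constant coefficients \cite{WM}.

Two known results turn the lower bound into a control. The first is \cite[Theorem 1]{Ho} for the weight $|\lambda|^{1/2}$.

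\begin{theorem}\label{thm-ho}
Let $\mathcal E$ be the ring of entire functions $f$ with $|f(\lambda)|\le Ce^{C|\lambda|^{1/2}}$ for some $C$. If $f_1,\dots,f_p\in\mathcal E$ satisfy $\sum|f_i(\lambda)|\ge ce^{-C|\lambda|^{1/2}}$ on $\C$ with $c>0$, then $\sum g_if_i=1$ for some $g_i\in\mathcal E$.
\end{theorem}

The second is the classical propagation of smallness for holomorphic functions; see for instance \cite{AEWZ}.

\begin{theorem}\label{thm-small}
Let $\Omega\subset\C^p$ be open and connected, let $K\subset\Omega$ be compact, and let $I\subset\Omega$ be a nonempty open subset of $\R^p$. There are $C>0$ and $\theta\in(0,1)$ such that
\[
\sup_K|h|\le C\|h\|_{L^2(I)}^\theta\big(\sup_\Omega|h|\big)^{1-\theta}
\]
for all bounded holomorphic functions $h$ on $\Omega$.
\end{theorem}

Section \ref{sec-prel} contains the functional setting and the duality. Section \ref{sec-spec} constructs the scattering coefficients and proves their quasi-analyticity. The two results above are proved in Sections \ref{sec-approx} and \ref{sec-null}. Section \ref{sec-ex} gives an explicit criterion and the counterexamples. Assumptions (H1)--(H4) are in force in Sections \ref{sec-prel}--\ref{sec-null}, and $C,c$ denote positive constants that may change from line to line.

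\section{Preliminary results}\label{sec-prel}

\subsection{Functional framework}

Let $\kappa=1-\alpha/2$. By (H1), after multiplying $t$ by a constant, we may assume that $\kappa^2D=E^{-2}$, where $E$ is diagonal with positive \emph{integer} entries. The substitution
\[
r=x^\kappa,\qquad \varphi(x)=\kappa^{1/2}x^{-\alpha/4}u(r)
\]
is unitary in $L^2=L^2(0,1)^n$, whose norm we write $\|\cdot\|$. We use it to identify $\varphi$ and $u$. It turns $L^*$ into
\begin{equation}\label{defV}
\cL u=E^{-2}(-u''+V(r)u),\qquad r^2V(r)+\tfrac14=E^2\big(S^*-r^2A(r^{1/\kappa})^*\big).
\end{equation}
In each numerator and denominator of (H3), factor out the lowest power of $x$. This shows that, for small $r$,
\begin{equation}\label{Q}
r^2V(r)+\tfrac14=Q(r^\gamma),\qquad r^\gamma=(r^{\gamma_1},\dots,r^{\gamma_q}),
\end{equation}
where all $\gamma_i>0$, the function $Q$ is holomorphic near $0\in\C^q$, and $Q(0)=E^2S^*$. We put $\gamma_*=\min(2,\gamma_1,\dots,\gamma_q)$.

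We say that $u=r^{1/2}w$ has \emph{finite energy} if
\[
\|u\|_1^2:=\int_0^1\Big(r|w'|^2+\frac1r\,\Re\langle Sw,w\rangle\Big)dr<\infty .
\]
Let $\cH^1$ be the space of such functions with $u(1)=0$, and let $\cH^{-1}$ be its dual with pivot $L^2$. In an orthonormal basis that diagonalizes $S+S^*$, the space $\cH^1$ is a product of the usual scalar spaces for inverse square potentials \cite{VZ}. In particular, truncation and a logarithmic cut-off at $0$ show that $C_c^\infty(0,1)^n$ is dense in it. By the Cauchy--Schwarz inequality,
\begin{equation}\label{point}
|w(r)|^2\le\log(1/r)\,\|u\|_1^2,\qquad u\in\cH^1 .
\end{equation}

\subsection{Well-posedness}

We realize $\cL$ in $L^2$ through the form
\[
\mathfrak a(u,\tilde u)=\int_0^1\Big(r\langle E^{-2}w',\tilde w'\rangle+\frac1r\big\langle(S^*-r^2A^*)w,\tilde w\big\rangle\Big)dr
\]
on $\cH^1$. Its domain is $\{u\in\cH^1:\cL u\in L^2\}$.

\begin{proposition}\label{prop-wp}
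The operator $-\cL$ generates analytic semigroups on $L^2$ and on $\cH^1$. For $u(t)=e^{-t\cL}u_0$ and $0<t\le1$,
\begin{equation}\label{adm}
|u_r(t,1)|^2\le Ct^{-1/2}\|u_0\|_1^2 .
\end{equation}
The resolvent of $\cL$ is compact, and its generalized eigenfunctions span a dense subspace of $L^2$.
\end{proposition}

\begin{proof}
By (H2), the form without the term in $A$ is continuous and coercive on $\cH^1$. Since $r^2A=O(r^{\gamma_*})$, inequality \eqref{point} bounds the term in $A$ by $\varepsilon\|u\|_1^2+C_\varepsilon\|u\|^2$ for every $\varepsilon>0$. Hence $\mathfrak a+c_0$ is coercive for some $c_0$. It follows that $-\cL$ generates analytic semigroups on $L^2$ and $\cH^{-1}$ \cite[Chapter 1]{Ou}, and therefore on $\cH^1=(\cL+c_0)^{-1}\cH^{-1}$.

The equation is regular near $r=1$, so $|u'(1)|^2\le C\|u\|_1(\|u\|_1+\|\cL u\|)$. Also
\[
\|\cL u(t)\|^2\le\|\cL u(t)\|_1\|\cL u(t)\|_{\cH^{-1}}\le Ct^{-1}\|u_0\|_1^2 ,
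\]
and \eqref{adm} follows.

By \eqref{point}, the embedding $\cH^1\subset L^2$ is Hilbert--Schmidt. The accretive operator $(\cL+c_0)^{-1}$ factors through this embedding and its adjoint, so it is of trace class. By Lidskii's theorem \cite[Chapter V, \S2]{GK}, the generalized eigenvectors of an accretive trace class operator are complete.
\end{proof}

For $\varphi_0\in\cH^1$ put $\varphi(t)=e^{-tL^*}\varphi_0$. By \eqref{adm}, the identities
\[
\langle y(t),\varphi_0\rangle=\langle y_0,\varphi(t)\rangle+\int_0^t\Big(\int_\omega v_0(s)\cdot B_0^*\varphi(t-s)\,dx-v(s)\cdot B^*D\varphi_x(t-s,1)\Big)ds
\]
define a unique $y\in C([0,T];\cH^{-1})$. This is the solution of \eqref{sys} by transposition.

\subsection{Duality}

Set
\[
\cN(a,b)^2=\int_a^b\Big(|B^*D\varphi_x(t,1)|^2+\|B_0^*\varphi(t)\|^2_{L^2(\omega)}\Big)dt .
\]
The following statements are standard \cite[Chapter 11]{TW}. Since the coefficients are real, it makes no difference whether $\varphi_0$ is real or complex.

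\begin{proposition}\label{prop-dual}
System \eqref{sys} is approximately controllable at time $T$ if and only if $\cN(0,T)=0$ implies $\varphi_0=0$. It is null controllable at time $T$ if and only if, for some $C_T$,
\begin{equation}\label{obs}
\|\varphi(T)\|_1\le C_T\,\cN(0,T)\qquad\text{for all }\varphi_0\in\cH^1 .
\end{equation}
In that case there are null controls with $\|(v,v_0)\|_{L^2}\le C_T\|y_0\|_{\cH^{-1}}$.
\end{proposition}

\section{Spectral analysis}\label{sec-spec}

The eigenvalue equation for $\cL$ is
\begin{equation}\label{ode}
u''=(V(r)-\lambda E^2)u,\qquad\lambda=k^2 .
\end{equation}
From now on, $r$ and $k$ range over the Riemann surface of the logarithm. Since the exponents are real, $|r^\beta|=|r|^\beta$ on the whole surface. Hence \eqref{Q} holds for all small $|r|$, whatever the argument of $r$. In the same way, $V$ has no poles for large $|r|$, and the bounds in (H4) hold there uniformly in $\arg r$.

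\subsection{Solutions of finite energy}

The matrix $Q(0)$ is similar to the accretive matrix $ES^*E$. So its eigenvalues have nonnegative real part, and the eigenvalue $0$, if present, is semisimple. Thus $Q(0)=N^2$, where the nonzero eigenvalues of $N$ have positive real part and $0$ is again semisimple. Let $N_s$ be the semisimple part of $N$. The next lemma is the classical reduction at a regular singular point \cite{Wa}, written for several powers of $r$.

\begin{lemma}\label{lem-reg}
Equation \eqref{ode} has an $n\times n$ matrix solution $\Phi(r,\lambda)$, entire in $\lambda$, with the following properties.
\begin{enumerate}
\item There are $r_0,\rho_0\in(0,1)$ such that, for $|r|\le r_0$ and $|\lambda r^2|\le\rho_0^2$,
\begin{equation}\label{levelt}
\Phi=r^{1/2}G(z)\,r^{N_s}r^{R(\lambda)},\qquad r\Phi'=\big(P(z)+\tfrac12\big)\Phi,\qquad z=(r^\gamma,\lambda r^2).
\end{equation}
Here $P$, $G$ and $G^{-1}$ are holomorphic near the corresponding closed polydisc, and $R(\lambda)$ is nilpotent and polynomial in $\lambda$.
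\item The columns of $\Phi$ form a basis of the solutions of finite energy. The columns of each $\partial_\lambda^l\Phi$ have finite energy.
\item $\|\Phi(\cdot,\lambda)\|+|\Phi(1,\lambda)|+|\Phi'(1,\lambda)|\le Ce^{C|\lambda|^{1/2}}$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Put $\Theta=r\partial_r$ and $\tilde\gamma=(\gamma,2)$, so that $\Theta z^m=(m\cdot\tilde\gamma)z^m$. For $u=r^{1/2}w$, equation \eqref{ode} reads $\Theta^2w=(Q-z_{q+1}E^2)w$. It holds whenever $\Theta w=Pw$ and
\[
\Theta P+P^2=Q-z_{q+1}E^2,\qquad P(0)=N .
\]
For $m\ne0$, the maps $Z\mapsto(m\cdot\tilde\gamma)Z+NZ+ZN$ have uniformly bounded inverses. So $P$ is obtained by contraction in the algebra of absolutely convergent power series on a small polydisc.

Next we look for $G=I+\sum_{m\ne0}G_mz^m$ and $P^\flat=N+\sum_{m\ne0}R_mz^m$ with $\Theta G=PG-GP^\flat$. This equation is
\[
(\Theta-\ad N)(G-I)+(P^\flat-N)=(P-N)G-(G-I)(P^\flat-N).
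\]
We require $R_m\in\ker(\ad N_s-m\cdot\tilde\gamma)$, and we take $G_m$ in the sum of the other eigenspaces of $\ad N_s$. The left side then has uniformly bounded inverses, coefficient by coefficient, and the same contraction argument applies.

Only finitely many $R_m$ are nonzero, and $R_m$ raises the eigenvalues of $N_s$ by $m\cdot\tilde\gamma>0$. Hence $R(\lambda)=N-N_s+\sum R_m\lambda^{m_{q+1}}$ is nilpotent, and $r^{N_s}r^{R(\lambda)}$ solves $\Theta w=P^\flat w$. We define $\Phi$ by \eqref{levelt} and continue it by \eqref{ode}.

2. The matrix $w=r^{-1/2}\Phi$ solves $\Theta w=(N+O(r^{\gamma_*}))w$. For $0<s\le1$ we have $|s^N|\le C$ and $|Ns^N|\le Cs^\varepsilon$, with some $\varepsilon\in(0,\gamma_*)$. Duhamel's formula and Gronwall's lemma give $w=O(1)$ and $Nw=O(r^\varepsilon)$ as $r\to0$. So $\Theta w$ and $S^*w=E^{-2}N^2w$ are $O(r^\varepsilon)$, and the energy is finite. These bounds are locally uniform in $\lambda$, so they pass to $\partial_\lambda^l\Phi$.

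Conversely, let a solution of finite energy vanish at a small $r_1>0$. Testing the equation on $(0,r_1)$ with this solution, and using \eqref{point}, shows that it is zero. So these solutions form a space of dimension at most $n$.

3. For large $|\lambda|$ and $0<r\le\rho_0|\lambda|^{-1/2}$, formula \eqref{levelt} bounds $\Phi$ and $r\Phi'$ by a power of $|\lambda|$. On the rest of $(0,1]$ we have $|V|\le C|\lambda|$, and we apply Gronwall's lemma to $(\Phi,|\lambda|^{-1/2}\Phi')$.
\end{proof}

\subsection{Decoupling at high frequency}

For $\eta\in(0,\pi)$ consider the strip
\[
\Sigma_\eta=\{a+se^{i\eta}:0<a\le1,\ s\in\R\},\qquad \eta-\pi<\arg r<\eta .
\]
The function $V$ has finitely many poles $p$ with $|\arg p|\le\pi$, and none lies on $(0,1]$. A pole in the closure of $\Sigma_\eta$ satisfies $\Re p-\Im p\cot\eta\in[0,1]$, which is impossible for small $\eta$. We fix $\eta_0\in(0,\pi/10)$ such that these closures contain no pole for $\eta\in[\eta_0,5\eta_0]$. Below, $\eta$ always lies in this interval.

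We decrease $r_0$ so that $r_0\le\sin\eta_0$ and $Q$ is holomorphic near the polydisc $|z_i|\le(2r_0)^{\gamma_i}$. Put
\[
\cD=\{|r|\le r_0\}\cup\bigcup_\eta\Sigma_\eta,\qquad\delta(r)=\min(|r|,1).
\]
The set $\cD$ is stable under $r\mapsto sr$ for $0<s\le1$, so it is simply connected.

The unknown $U=\big(u+(ikE)^{-1}u',\,u-(ikE)^{-1}u'\big)$ satisfies
\begin{equation}\label{first}
U'=\big(ik\Lambda+k^{-1}\mathbf V\big)U,\qquad
\Lambda=\begin{pmatrix}E&0\\0&-E\end{pmatrix},\qquad
\mathbf V=\frac1{2i}\begin{pmatrix}E^{-1}V&E^{-1}V\\-E^{-1}V&-E^{-1}V\end{pmatrix}.
\end{equation}
With $\sigma_{n+i}=\sigma_i$, we use the submultiplicative norms
\[
|Z|_r=\max_i\sum_j(1+|r|)^{(\sigma_i-\sigma_j)/\kappa}|Z_{ij}| .
\]
They satisfy $|Z|_r\le(1+|r-r'|)^C|Z|_{r'}$. By \eqref{Q} and (H4), there is $c_1>0$ such that, for each $r\in\cD$,
\begin{equation}\label{Vbound}
\mathbf V\text{ is holomorphic and }|\mathbf V|_r\le C\delta(r)^{-2}\text{ on the disc of center $r$ and radius }c_1\delta(r).
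\end{equation}

Write $Z=Z^d+Z^o$, where $Z^d$ keeps the entries $Z_{ij}$ with $\Lambda_i=\Lambda_j$. For a matrix function $H=H^o$ define
\begin{gather*}
K(H)=k^{-1}\big((I+H)\mathbf V\big)^d,\qquad \cF(H)=K(H)H-k^{-1}\big((I+H)\mathbf V\big)^o,\\
\cR(H)=H'-ik[\Lambda,H]-\cF(H).
\end{gather*}
If $U$ solves \eqref{first}, differentiation shows that $Z=e^{-ikr\Lambda}(I+H)U$ solves
\begin{equation}\label{dec}
Z'=K(H)Z+e^{-ikr\Lambda}\cR(H)U .
\end{equation}
On the ball $|H|_r\le1$, the maps $K$ and $\cF$ are bounded and Lipschitz, both with constant $C|k|^{-1}\delta(r)^{-2}$.

We first solve $\cR(H)=0$ approximately. Define $H_j=H_j^o$ by
\begin{equation}\label{rec}
H_0=0,\qquad ik[\Lambda,H_{j+1}]=H_j'-\cF(H_j).
\end{equation}
Then $\cR(H_j)=ik[\Lambda,H_{j+1}-H_j]$. The following estimate uses Neishtadt's device of nested discs \cite{Ne}.

\begin{lemma}\label{lem-app}
There is $C_0\ge1$ such that, if $j\ge1$, $r\in\cD$ and $|k|\delta(r)\ge X\ge2C_0j$, then $|H_j|_r\le\frac12$ and
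\[
|H_{j+1}-H_j|_r+|k|^{-1}|\cR(H_j)|_r\le\frac{C}{|k|^2\delta(r)^2}\Big(\frac{C_0j}X\Big)^j .
\]
\end{lemma}

\begin{proof}
Put $Y=|k|\delta(r)$. For $0\le l\le j$, let $a_l$ be the supremum of $|H_{l+1}-H_l|_r$ on the closed disc of center $r$ and radius $c_1\delta(r)(1-l/j)$. By \eqref{Vbound}, $a_0\le CY^{-2}$. As long as $H_{l-1}$ and $H_l$ stay in the unit ball, \eqref{rec} and Cauchy's estimate give
\[
a_l\le\Big(\frac j{c_1Y}+\frac C{Y^2}\Big)a_{l-1}\le\frac{C_0j}X\,a_{l-1}\le\frac12a_{l-1}.
\]
For large $C_0$ we have $2a_0\le\frac12$, so the iterates do stay in the ball of radius $\frac12$.
\end{proof}

We now solve $\cR(H)=0$ exactly. For a large $k_0$ put
\[
\cS_\eta=\{|k|>k_0,\ \eta_0<\arg k+\eta<\pi-\eta_0\},\qquad
\cS=\bigcup_\eta\cS_\eta=\{|k|>k_0,\ -4\eta_0<\arg k<\pi-2\eta_0\}.
\]
The sector $\cS$ contains a real half-line, and its opening is \emph{larger than $\pi$}. By a line of $\Sigma_\eta$ we mean a line of direction $e^{i\eta}$.

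\begin{lemma}\label{lem-exact}
Let $C_0$ be large and $k\in\cS_\eta$. On the union of the lines of $\Sigma_\eta$ at distance at least $2C_0/|k|$ from $0$, the equation $\cR(H)=0$ has a holomorphic solution with $|H|_r\le\frac12$. On a line at distance at least $X/|k|$ from $0$, with $X\ge2C_0j$ and $j\ge1$,
\begin{equation}\label{HHj}
|H-H_j|_r\le C(C_0j/X)^j .
\end{equation}
The value $H(1,k)$ does not depend on $\eta$ and is holomorphic in $\cS$.
\end{lemma}

\begin{proof}
Let $f=f^o$ have polynomial growth on such a line. The equation $H'-ik[\Lambda,H]=f$ has exactly one solution $H=H^o$ of polynomial growth, namely
\[
(\cJ f)_{ab}(r)=\int_{r\mp\infty e^{i\eta}}^re^{ik(\Lambda_a-\Lambda_b)(r-r')}f_{ab}(r')\,dr',\qquad \pm(\Lambda_a-\Lambda_b)>0 .
\]
The kernel is at most $\exp(-|k||r-r'|\sin\eta_0)$ in modulus. Hence $\cJ$ has norm at most $C/|k|$ for the norm $\sup_r|f(r)|_r$.

For large $C_0$, the map $H\mapsto\cJ\cF(H)$ is therefore a contraction, of ratio at most $\frac12$, of the ball of radius $\frac12$. Its iterates starting from $0$ are holomorphic in $r$ and $k$, and so is their limit $H$. Since $H_j=\cJ(\cF(H_j)+\cR(H_j))$, we get $\sup|H-H_j|_r\le C|k|^{-1}\sup|\cR(H_j)|_r$ on each line. Lemma \ref{lem-app} gives \eqref{HHj}.

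For fixed $k$, the angles $\eta$ with $k\in\cS_\eta$ form an interval. The corresponding lines through $r=1$ fill a double sector without poles. Suppose that $f$ is continuous and of polynomial growth on this double sector, and holomorphic in its interior. By Cauchy's theorem, $\cJ f(1)$ does not depend on $\eta$. The differential equation then shows that $\cJ f$ has the same properties as $f$. By induction, the value at $r=1$ of every iterate is independent of $\eta$.
\end{proof}

\subsection{The scattering coefficients}

Let $U(r,k)$ be the $2n\times n$ solution of \eqref{first} that corresponds to
\begin{equation}\label{normal}
u=\Phi(r,k^2)\,\Phi(\rho_0/k,k^2)^{-1}.
\end{equation}
For $k\in\cS$ we define
\begin{equation}\label{defW}
W(k)=e^{-ik\Lambda}\big(I+H(1,k)\big)U(1,k).
\end{equation}
We call the entries of $W(k)$ and $H(1,k)$ the \emph{scattering coefficients}.

Write $r^2\mathbf V(r)=\mathbf Q(r^\gamma)$ for small $|r|$. For real $\rho\in[\rho_0,r_0|k|]$ we have $U(\rho/k,k)=\hat U(\rho,k^{-\gamma})$, where
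\begin{equation}\label{inner}
\partial_\rho\hat U(\rho,\epsilon)=\big(i\Lambda+\rho^{-2}\mathbf Q(\epsilon_1\rho^{\gamma_1},\dots,\epsilon_q\rho^{\gamma_q})\big)\hat U(\rho,\epsilon).
\end{equation}
By \eqref{levelt}, the initial value $\hat U(\rho_0,\epsilon)$ is an affine function of $P(\epsilon_1\rho_0^{\gamma_1},\dots,\epsilon_q\rho_0^{\gamma_q},\rho_0^2)$. The matrix $\Lambda$ is real and $\rho^{-2}$ is integrable. So $\hat U$ is holomorphic in $\epsilon$ and uniformly bounded on the set
\begin{equation}\label{poly}
\rho\ge\rho_0,\qquad|\epsilon_i|\le(r_0/\rho)^{\gamma_i}\quad(1\le i\le q).
\end{equation}

We now approximate $W$ by functions that are holomorphic far beyond $\cS$. Let $C_1=C_0/\sin\eta_0$, $j\ge1$, $X\ge2C_1j$ and
\[
\Omega_X=\{k:\ |k|>X/r_0,\ |\arg k|<|k|\}.
\]
For $k\in\Omega_X$, let $W_{j,X}(k)$ be the value at $r=1$ of the solution in $\cD$ of
\begin{equation}\label{WjX}
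Z'=K(H_j)Z,\qquad Z(X/k)=e^{-iX\Lambda}\big((I+H_j)U\big)(X/k,k).
\end{equation}
This is a holomorphic function of $k$.

\begin{lemma}\label{lem-W}
The following bounds hold, with $C$ independent of $j,X,j',X'$.
\begin{enumerate}
\item $|W_{j,X}|\le C$ on $\Omega_X$.
\item $|W-W_{j,X}|+|H(1,k)-H_j(1,k)|\le C(C_1j/X)^j$ on $\cS\cap\Omega_X$.
\item If $j'\ge j$ and $X'\ge\max(X,2C_1j')$, then
\[
|W_{j,X}-W_{j',X'}|+|H_j(1,k)-H_{j'}(1,k)|\le C2^{-j}\quad\text{on }\Omega_{X'} .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Gamma_X$ be the path that runs radially from $X/k$ to $|r|=r_0$, follows this circle to $r_0$, and then follows the real axis to $1$. On it $|kr|\ge X$, and
\begin{equation}\label{path}
\int_{\Gamma_X}\frac{|dr|}{|k||r|^2}\le\frac1X+\frac{|\arg k|}{r_0|k|}\le C .
\end{equation}
The initial value in \eqref{WjX} is bounded, by \eqref{poly}. So Gronwall's lemma gives the first bound. It also shows that a change of $H_j$ by at most $\varepsilon$ along $\Gamma_X$, within the unit ball, changes $Z(1)$ by at most $C\varepsilon$.

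Let $k\in\cS_\eta$. On $\Gamma_X$ the angle $\eta-\arg r$ lies between $\eta$ and $\eta+\arg k$, hence in $[\eta_0,\pi-\eta_0]$. Since $r_0\le\sin\eta_0$, the path lies in $\Sigma_\eta$, and the lines through its points are at distance at least $X\sin\eta_0/|k|$ from $0$. By \eqref{dec}, replacing $H_j$ by $H$ in \eqref{WjX} gives exactly $Z(1)=W(k)$. The second bound follows from \eqref{HHj}.

On the segment from $X/k$ to $X'/k$, the number $kr$ is real and $U$ is bounded. So \eqref{dec}, Lemma \ref{lem-app} and \eqref{path} give $|W_{j,X}-W_{j,X'}|\le C2^{-j}$. On $\Gamma_{X'}$, Lemma \ref{lem-app} gives $|H_j-H_{j'}|\le C\sum_{l\ge j}2^{-l}$. The third bound follows.
\end{proof}

In particular, after increasing $k_0$, the scattering coefficients are bounded in $\cS$.

\subsection{Quasi-analyticity}

Let $\mathcal A$ be the algebra generated by the constants, $1/k$ and the scattering coefficients. Its elements are bounded and holomorphic in $\cS$. By a \emph{Dulac sum} in a variable $k$ we mean a finite sum of terms $ck^a(\log k)^b$, with $a$ real and $b$ a nonnegative integer.

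\begin{lemma}\label{lem-exp}
For every $f\in\mathcal A$ and every $p$, there is a Dulac sum $\Pi_p$ with $f(k)=\Pi_p(k)+O(k^{-p})$ as $k\to+\infty$ along the real axis.
\end{lemma}

\begin{proof}
It suffices to treat the scattering coefficients. Fix $j$ and take $X=\sqrt k$ in Lemma \ref{lem-W}. Up to $O(k^{-j/2})$, we may replace $H(1,k)$ by $H_j(1,k)$ and $W$ by $W_{j,\sqrt k}$.

By induction in \eqref{rec}, both $H_j$ and $k^{-1}K(H_j)$ are finite sums $\sum_{l\ge2}(kr)^{-l}b_l(r)$. Each $b_l$ is analytic on $(0,1]$ and is a holomorphic function of $r^\gamma$ for $|r|\le r_0$. The same holds for $k^{-1}\cR(H_j)$, with $l\ge j+2$. In particular, $H_j(1,k)$ is a polynomial in $1/k$.

The matrix $W_{j,\sqrt k}$ is the product of two bounded factors: the propagator of \eqref{WjX} from $k^{-1/2}$ to $1$, and the initial value. We show that each is a Dulac sum up to $O(k^{-j/2})$.

\smallskip\noindent\textbf{The propagator.} We have $\int_{k^{-1/2}}^1|K(H_j)|\,dr=O(k^{-1/2})$, so the Picard series may be cut after $j$ terms. What remains is a finite sum of terms $k^{-a}I(k^{-1/2})$, where $I(s)$ is an iterated integral over $(s,1)$ of the functions $r^{-l}b_l(r)$. The functions that admit Dulac expansions to every order as $s\to0$ are stable under products and under $\int_s^1$. So each $I$ is such a function.

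\smallskip\noindent\textbf{The initial value.} System \eqref{inner} has the form \eqref{first} with $k=1$. Let $\hat H_j(\rho,\epsilon)$ be the result of the recursion \eqref{rec} for this system, and put $\hat Z=e^{-i\rho\Lambda}(I+\hat H_j)\hat U$. The initial value is $\hat Z(\sqrt k,k^{-\gamma})$.

The function $\hat Z=\sum_m\epsilon^mZ_m(\rho)$ is bounded on \eqref{poly}. Hence $|Z_m|\le C(\rho/r_0)^{m\cdot\gamma}$, with $C$ independent of $m$. Taking Taylor coefficients in \eqref{dec} and using Cauchy's estimate, we find
\begin{equation}\label{Zm}
Z_m'=\sum_{l\ge2}\ \sum_{m'\le m}\rho^{m'\cdot\gamma-l}\,b_{l,m'}Z_{m-m'}+O(\rho^{m\cdot\gamma-j-2}),\qquad\rho\to\infty .
\end{equation}
The sums are finite and the $b_{l,m'}$ are constant matrices.

Consider the statement that every $Z_m$ is a Dulac sum in $\rho$ plus $O(\rho^{m\cdot\gamma-s})$. It holds for $s=0$. If it holds for some $s\le j$, integration of \eqref{Zm} gives it with remainder $O(\rho^{m\cdot\gamma-s-1}\log\rho)$, and so with $s+\frac12$ in place of $s$. Thus it holds for $s=j$.

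Now put $\rho=\sqrt k$ and $\epsilon=k^{-\gamma}$. The finitely many terms with $m\cdot\gamma\le j$ give a Dulac sum plus $O(k^{-j/2})$. The other terms are bounded by $C\sum_{m\cdot\gamma>j}(r_0\sqrt k)^{-m\cdot\gamma}=O(k^{-j/2})$.
\end{proof}

The next lemma is a variant of the Phragm\'en--Lindel\"of theorem for cochains in \cite{Il}.

\begin{lemma}\label{lem-qa}
If $f\in\mathcal A$ is $O(k^{-p})$ on the real axis for every $p$, then $f=0$.
\end{lemma}

\begin{proof}
Write $f$ as a polynomial in $1/k$ and the entries of $W$ and $H(1,k)$. Let $f_X$ be the same polynomial in $1/k$ and the entries of $W_{j,X}$ and $H_j(1,k)$, with $j=\lfloor X/(2C_1)\rfloor$. By Lemma \ref{lem-W}, the $f_X$ are uniformly bounded, and
\[
|f_X-f_{X'}|\le Ce^{-cX}\ \text{ on }\Omega_{X'}\quad(X'\ge X),\qquad|f-f_X|\le Ce^{-cX}\ \text{ on }\cS\cap\Omega_X .
\]
For large $a$ and $\Re\zeta\ge a$, let $k(\zeta)=\zeta e^\zeta$, with $\arg k=\Im\zeta+\arg\zeta$. Then $|\arg k|<|k|$. Take $\chi\in C_c^\infty(-1,1)$ with $\sum_{l\in\mathbb Z}\chi(\cdot-l)=1$, and set
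\[
F(\zeta)=\sum_l\chi(\Re\zeta-l)\,f_{X_l}(k(\zeta)),\qquad X_l=r_0e^{l-1}.
\]
This function is well defined and bounded on the half-plane $\Re\zeta\ge a$. It satisfies
\begin{equation}\label{dbar}
|\bar\partial F|\le C\exp(-ce^{\Re\zeta}),\qquad\text{and}\qquad|F(\zeta)-f(k(\zeta))|\le C\exp(-ce^{\Re\zeta})\ \text{ if }k(\zeta)\in\cS .
\end{equation}

For an integer $p\ge1$ let $F_p=\zeta^{-2}e^{p\zeta}F$. Then $|\bar\partial F_p|\le(Cp)^p|\zeta|^{-2}$. On the half-plane, $|\zeta|^{-2}$ belongs to $L^{3/2}\cap L^\infty$. So the Cauchy transform $T_p$ of $1_{\Re\zeta>a}\,\bar\partial F_p$ is continuous and bounded by $(Cp)^p$.

The function $F_p-T_p$ is holomorphic and of exponential type in the half-plane. It is bounded by $(Cp)^p$ on $\Re\zeta=a$. By the hypothesis and \eqref{dbar}, it is also bounded on the real axis. The Phragm\'en--Lindel\"of theorem in the two quadrants shows that it is bounded in the half-plane, and hence bounded there by $(Cp)^p$. Therefore
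\[
|F(\zeta)|\le|\zeta|^2\big(Cpe^{-\Re\zeta}\big)^p ,
\]
with $C$ independent of $p$. Choosing $p=\lfloor e^{\Re\zeta-1}/C\rfloor$ gives $|F(\zeta)|\le C|\zeta|^2\exp(-ce^{\Re\zeta})$.

Every large $k\in\cS$ equals $k(\zeta)$ for some $\zeta=\log k-\log\log k+o(1)$. By \eqref{dbar},
\[
|f(k)|\le C\exp\big(-c|k|/\log|k|\big),\qquad k\in\cS .
\]
Let $\beta>\pi$ be the opening of $\cS$. After a rotation, the variable $s=k^{\pi/\beta}$ turns $f$ into a function that is holomorphic and $O(e^{-|s|})$ in a closed half-plane. Such a function vanishes, because its logarithmic integral over the boundary diverges.
\end{proof}

Let $\K$ be the field of fractions of $\mathcal A$, and let $\cS'=\{k\in\cS:-3\eta_0\le\arg k\le\pi-3\eta_0\}$. Every large $\lambda\in\C$ is the square of a point of $\cS'$.

\begin{proposition}\label{prop-field}
For each nonzero $f\in\K$ there are $c_f\in\C\setminus\{0\}$, $a\in\R$ and $b\in\mathbb Z$ such that
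\[
f(k)=c_f\,k^a(\log k)^b(1+o(1))\qquad\text{as }k\to\infty\text{ in }\cS' .
\]
\end{proposition}

\begin{proof}
We may assume that $f\in\mathcal A$. By Lemmas \ref{lem-exp} and \ref{lem-qa}, the sums $\Pi_p$ have the same nonzero leading term $c_fk^a(\log k)^b$ for all large $p$. They are bounded on the real half-line, hence in $\cS$.

Let $\vartheta$ be either boundary angle of $\cS$. Between the rays $\arg k=0$ and $\arg k=\vartheta$, consider the subharmonic function
\[
\log|f-\Pi_p|+p\,(1-\arg k/\vartheta)\log|k| .
\]
It is at most $C\log|k|$, and it is bounded above at the boundary. So it is bounded above. Hence $f-\Pi_p=O(|k|^{-cp})$ in $\cS'$, with $c>0$ independent of $p$. It remains to take $p$ large.
\end{proof}

\section{Approximate controllability}\label{sec-approx}

We first write the Fattorini--Hautus test as a rank condition. A solution $u$ of \eqref{ode} is analytic on $(0,1]$. So $B_0^*u$ vanishes on an open interval if and only if $B_0^*u^{(l)}(1)=0$ for all $l\ge0$. By \eqref{ode}, these are linear conditions on $(u(1),u'(1))$ with coefficients in $\C[\lambda]$. Since $\C[\lambda]$ is Noetherian, there is $l_0$ such that the conditions with $l\le l_0$ imply the others, for every $\lambda$. Put
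\[
\mathcal Cu=\big(u(1),\ B^*Du'(1),\ B_0^*u(1),\dots,B_0^*u^{(l_0)}(1)\big),\qquad\cO(\lambda)=\mathcal C\Phi(\cdot,\lambda).
\]
Let $m_1,\dots,m_p$ be the $n\times n$ minors of $\cO$. By Lemma \ref{lem-reg}, they belong to the ring $\mathcal E$, and $\cZ$ is the set of their common zeros.

\begin{theorem}\label{thm-alt}
Assume {\rm(H1)--(H4)}. Exactly one of the following holds.
\begin{enumerate}
\item The set $\cZ$ is finite, and for all large $|\lambda|$,
\begin{equation}\label{lower}
\sum_i|m_i(\lambda)|\ge e^{-C|\lambda|^{1/2}} .
\end{equation}
\item The set $\cZ$ contains a sequence $\lambda_j\sim cj^2$ with $c>0$. In particular, system \eqref{sys} is not approximately controllable at any time.
\end{enumerate}
\end{theorem}

\begin{proof}
By \eqref{defW}, $U(1,k)=(I+H(1,k))^{-1}e^{ik\Lambda}W(k)$. The entries of $\Lambda$ are integers. So the entries of $U(1,k)$ are Laurent polynomials in $e^{ik}$ with coefficients in $\K$. By \eqref{normal}, there are $\tilde m_i\in\K[z,z^{-1}]$ such that
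\begin{equation}\label{minors}
m_i(k^2)=\tilde m_i(e^{ik},k)\,\det\Phi(\rho_0/k,k^2).
\end{equation}
By \eqref{levelt}, the modulus of the last factor lies between two powers of $|k|$ for $k\in\cS$.

The $\tilde m_i$ are not all zero, because the spectrum is discrete. The ring $\K[z,z^{-1}]$ is principal. So the ideal that they generate has a generator
\[
g(z,k)=1+g_1(k)z+\dots+g_d(k)z^d,\qquad g_l\in\K,
\]
of some degree $d\ge0$. By Proposition \ref{prop-field}, any identity in this ring may be evaluated at $z=e^{ik}$ for all large $k\in\cS'$.

\smallskip\noindent\textbf{Case 1: $d=0$.} Then $\sum h_i\tilde m_i=1$ for some $h_i\in\K[z,z^{-1}]$. Proposition \ref{prop-field} gives $|h_i(e^{ik},k)|\le e^{C|k|}$ for large $k\in\cS'$. Together with \eqref{minors}, this proves \eqref{lower}. So $\cZ$ is bounded, and hence finite.

\smallskip\noindent\textbf{Case 2: $d\ge1$.} Since $g$ divides every $\tilde m_i$, each large zero $k\in\cS'$ of $g(e^{ik},k)$ gives $k^2\in\cZ$. We now find such zeros.

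Each nonzero $g_l$ is equivalent to a nonzero multiple of $k^{a_l}(\log k)^{b_l}$. Let $(-a,-b)$ be the largest of the pairs $(a_l/l,b_l/l)$ in the lexicographic order. Then
\[
g\big(k^a(\log k)^b\zeta,k\big)\longrightarrow g_\infty(\zeta)\qquad\text{as }k\to\infty\text{ in }\cS',
\]
where $g_\infty$ is a nonconstant polynomial with $g_\infty(0)=1$. Let $\zeta_0\neq0$ be one of its roots. For large integers $j$, the equation
\[
k=2\pi j-i\log\zeta_0-ia\log k-ib\log\log k
\]
has a solution $k_j=2\pi j+O(\log j)$, by contraction. As $j\to\infty$, the function $s\mapsto g(e^{i(k_j+s)},k_j+s)$ tends locally uniformly to $g_\infty(\zeta_0e^{is})$. By Hurwitz's theorem it has a zero $s_j\to0$. So $\lambda_j=(k_j+s_j)^2$ belongs to $\cZ$.

Finally, an invisible eigenfunction gives $\cN(0,T)=0$. By Proposition \ref{prop-dual}, this excludes approximate controllability.
\end{proof}

\section{Null controllability}\label{sec-null}

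We can now prove the main result.

\begin{theorem}\label{thm-main}
Assume {\rm(H1)--(H4)}. The following statements are equivalent.
\begin{enumerate}
\item[(i)] $L^*$ has no invisible eigenvalue.
\item[(ii)] System \eqref{sys} is approximately controllable at some time.
\item[(iii)] System \eqref{sys} is null controllable at some time.
\item[(iv)] System \eqref{sys} is approximately and null controllable at every time $T>0$, and the null controls can be chosen with
\[
\|(v,v_0)\|_{L^2}\le Ce^{C/T}\|y_0\|_{\cH^{-1}},
\]
where $C$ does not depend on $T$ or $y_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (iv) implies (ii) and (iii). Each of these implies (i), by Proposition \ref{prop-dual}. Assume (i).

\smallskip\noindent\textbf{Step 1: a B\'ezout identity.} The first alternative of Theorem \ref{thm-alt} holds, and the $m_i$ have no common zero. So $\sum|m_i(\lambda)|\ge ce^{-C|\lambda|^{1/2}}$ on all of $\C$. By Theorem \ref{thm-ho} and Cramer's rule, there is a matrix $Y$ with entries in $\mathcal E$ such that
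\begin{equation}\label{bezout}
Y(\lambda)\cO(\lambda)=I .
\end{equation}

\smallskip\noindent\textbf{Step 2: recovering the state.} We use differential operators of infinite order, as in the flatness method \cite{LMR}. Let $\Psi(\lambda)=\sum\Psi_l\lambda^l$ be entire, with norm at most $Ce^{C|\lambda|^{1/2}}$. Cauchy's estimate gives $\|\Psi_l\|\le C^{l+1}/l!^2$. Hence, for $h$ holomorphic and $0<\tau\le1$,
\begin{equation}\label{ultra}
\|\Psi(-\partial_t)h(t)\|\le\sum_l\frac{C^{l+1}}{l!\,\tau^l}\sup_{|s-t|\le\tau}|h(s)|\le e^{C'/\tau}\sup_{|s-t|\le\tau}|h(s)| .
\end{equation}

Every generalized eigenfunction $u_0$ for an eigenvalue $\lambda_0$ has the form $\Res_{\lambda_0}\Phi(\cdot,\lambda)\xi(\lambda)$, where $\xi$ is rational with no pole other than $\lambda_0$. This follows by induction on the order of $u_0$. Indeed, if $(\cL-\lambda_0)u_0=\Res_{\lambda_0}\Phi\xi_1$, then $u_0-\Res_{\lambda_0}\Phi\xi_1/(\lambda-\lambda_0)$ is a solution of \eqref{ode} of finite energy, and Lemma \ref{lem-reg} applies.

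Let $u_0$ be a finite sum of generalized eigenfunctions, and let $u(t)=e^{-t\cL}u_0$. For some rational $\xi$ we then have
\[
u(t)=\sum\Res\,e^{-\lambda t}\Phi\xi,\qquad\mathcal Cu(t)=\sum\Res\,e^{-\lambda t}\cO\xi .
\]
Put $\Psi(\lambda)=\Phi(\cdot,\lambda)Y(\lambda)$. By \eqref{bezout},
\begin{equation}\label{recover}
u(t)=\Psi(-\partial_t)\,\mathcal Cu(t).
\end{equation}
Let $\Psi^0$ and $\Psi^1$ be the matrix solutions of \eqref{ode} with Cauchy data $(I,0)$ and $(0,I)$ at $r=1$. Then $\Phi=\Psi^0\Phi(1,\lambda)+\Psi^1\Phi'(1,\lambda)$. Since $u(t,1)=0$, we also have
\begin{equation}\label{side}
u(t,r)=\Psi^1(r,-\partial_t)\,u_r(t,1).
\end{equation}

\smallskip\noindent\textbf{Step 3: an interpolation inequality.} Choose an interval $(r_1,r_2)$, with $r_1>0$, in the image of $\omega$ under $x\mapsto x^\kappa$. Let $\mathcal U$ be a small convex complex neighborhood of $[r_1,1]$. By Gronwall's lemma, $|\Psi^1(r,\lambda)|\le Ce^{C|\lambda|^{1/2}}$ for $r\in\mathcal U$.

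Let $0<\tau\le1$. Since the semigroup is analytic, there is a small $c_2>0$ such that $|u_r(t,1)|\le C\tau^{-1}\|u_0\|$ for $|t-\tau|\le3c_2\tau$. By \eqref{ultra} and \eqref{side},
\[
|u(t,r)|\le e^{C/\tau}\|u_0\|\qquad\text{for }|t-\tau|\le2c_2\tau,\ r\in\mathcal U .
\]
Let $s=(t-\tau)/\tau$. We apply Theorem \ref{thm-small} to $B^*Du_r(t,1)$ with the real set $-c_2<s<0$, and to $B_0^*u(t,r)$ with the real set $(-c_2,0)\times(r_1,r_2)$. Using Cauchy's estimates at $r=1$, we find $\theta\in(0,1)$, independent of $\tau$, such that
\[
\sup_{|t-\tau|\le c_2\tau}|\mathcal Cu(t)|\le e^{C/\tau}\cN(\tau/2,\tau)^\theta\|u_0\|^{1-\theta}.
\]
By \eqref{ultra} and \eqref{recover},
\begin{equation}\label{interp}
\|u(\tau)\|\le e^{C/\tau}\cN(\tau/2,\tau)^\theta\|u(0)\|^{1-\theta}.
\end{equation}
Both sides are continuous in $u_0\in L^2$. By Proposition \ref{prop-wp}, inequality \eqref{interp} holds for all $u_0\in L^2$.

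\smallskip\noindent\textbf{Step 4: observability.} We iterate \eqref{interp} along a geometric sequence of times, as in \cite{Mi,AEWZ}. Let $u_0\in\cH^1$, $T\le1$, $b=1-\theta/2$ and $t_l=b^lT$. Then
\[
\|u(t_l)\|\le\exp\Big(\frac C{b^lT}\Big)\,\cN(0,T)^\theta\,\|u(t_{l+1})\|^{1-\theta},\qquad l\ge0 .
\]
The norms $\|u(t_l)\|$ are bounded, and $\sum_l\big((1-\theta)/b\big)^l<\infty$. So the iteration gives
\begin{equation}\label{final}
\|u(T)\|\le e^{C/T}\cN(0,T).
\end{equation}
Since $\|u(T)\|_1\le CT^{-1/2}\|u(T/2)\|$, inequality \eqref{obs} holds with $C_T=Ce^{C/T}$ for $T\le1$. For $T>1$ we control up to time $1$ and then set the controls to zero.

Finally, if $\cN(0,T)=0$, then \eqref{final} gives $u(t)=0$ for all small $t>0$. So $u_0=0$, and (iv) follows from Proposition \ref{prop-dual}.
\end{proof}

\section{Examples and counterexamples}\label{sec-ex}

When the equations are coupled only through the singular potential, the test can be read from Bessel functions. This gives a counterpart of the criterion in \cite{AHSS}.

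\begin{corollary}
Let $D=I$, $A=0$, $B_0=0$ and $B\in\R^n$. Assume {\rm(H2)}, and assume that the distinct eigenvalues $\mu_i$ of $M$ are real and smaller than $\mu(\alpha)$. Put $\nu_i=\frac2{2-\alpha}\sqrt{\mu(\alpha)-\mu_i}$. System \eqref{sys} is null controllable at every time if and only if
\[
\mathrm{rank}\,[B\,|\,MB\,|\cdots|\,M^{n-1}B]=n
\]
and no two of the functions $J_{\nu_i}$ have a common positive zero.
\end{corollary}

\begin{proof}
We may take $E=I$. The matrix $N$ has the eigenvalues $\nu_i$ and the same eigenspaces as $M^*$. Define the entire function $F_\nu$ by $F_\nu(s^2)=s^{-\nu}J_\nu(s)$. The solutions of finite energy are $u=r^{1/2+N}F_N(\lambda r^2)\xi$.

For $\nu>0$, the zeros of $F_\nu$ are positive and simple, and they have a positive derivative in $\nu$ \cite[Chapter XV]{Wat}. So $\partial_\nu F_\nu\ne0$ at each zero. Hence $u(1)=0$ if and only if $\xi$ lies in the sum of the spaces $\ker(N-\nu_i)$ with $F_{\nu_i}(\lambda)=0$. The vector $u'(1)=2\lambda F_N'(\lambda)\xi$ then runs over the same sum.

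The linear form $B^*$ is injective on all these sums exactly when there are no common zeros and $B^*$ annihilates no eigenvector of $M^*$. The latter is the rank condition. Now apply Theorem \ref{thm-main}.
\end{proof}

To show that (H3) cannot be widened in two natural ways, we take
\begin{equation}\label{casc}
n=2,\quad\alpha=0,\quad D=I,\quad M=0,\quad B_0=0,\quad B=\begin{pmatrix}1\\0\end{pmatrix},\quad A=\begin{pmatrix}0&0\\a(x)&0\end{pmatrix},
\end{equation}
with $a\in L^\infty(0,1)$. Let $I_j=\int_0^1a(x)\sin^2(j\pi x)\,dx$. By \cite{ABGT16}, this system is approximately controllable if and only if all $I_j\ne0$. Its minimal null control time is then $\limsup_j(-\log|I_j|)/(j\pi)^2$.

\begin{proposition}
Let $\tau>0$ be small. For $\vartheta$ in a residual subset of $\R$, each of the couplings
\[
a(x)=\sum_{l\ge1}2^{-l}\sin(l\vartheta)\cos(2\pi lx),\qquad
a(x)=\Re\Big(e^{i\vartheta}\Big(x^{i\tau}-\frac1{1+i\tau}\Big)\Big)
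\]
makes the system \eqref{sys}, \eqref{casc} approximately controllable, but not null controllable at any time.
\end{proposition}

\begin{proof}
Both couplings have mean zero. For the first, $I_j=-2^{-j-2}\sin(j\vartheta)$. For the second, $I_j=-\frac12\Re(e^{i\vartheta}z_j)$, where
\[
z_j=\int_0^1x^{i\tau}\cos(2\pi jx)\,dx=-i\tau(2\pi j)^{-1-i\tau}\int_0^{2\pi j}s^{i\tau-1}\sin s\,ds .
\]
The last integral converges as $j\to\infty$. For small $\tau$ it is close, uniformly in $j$, to $\int_0^{2\pi j}s^{-1}\sin s\,ds>1$. So $z_j\ne0$, and $\arg z_j+\tau\log j$ converges.

In both cases each function $\vartheta\mapsto I_j$ has countably many zeros. For every $J$, the zeros of the functions $I_j$ with $j\ge J$ are dense in $\R$. So the set of $\vartheta$ such that $|I_j|<e^{-j^3}$ for some $j\ge J$ is open and dense. We intersect these sets over $J$ and remove the zeros of all the $I_j$. The remaining set is residual, and on it the minimal time is infinite.
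\end{proof}

The first coupling is a rational function of $\cos2\pi x$, and it has poles in every strip $\Sigma_\eta$. The second is holomorphic and bounded in all these strips, but its exponents are not real. Thus the proof needs both the strips without poles and the reality of the exponents.

\end{document}
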